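# Counting Crossings: A Short Proof of the Lifted-Cut Bound for Steiner Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Könemann, Leonardi, Schäfer and van Zwam introduced the *lifted-cut relaxation* for the Steiner forest problem. They showed that its value is at most the cost of an optimal forest, that it is strictly stronger than the undirected cut relaxation, and that the cost sharing algorithm KLS produces a feasible solution to its dual.

We give a short, self-contained proof of this theorem. The linear program and the multipliers that certify its validity are theirs. The simplification comes from sorting cuts by how often a feasible forest crosses them: only cuts that are crossed at most once have to be examined.

We also reprove their second theorem, that cross-monotonic cost sharing methods for the Steiner tree game cannot guarantee a budget balance factor below 2. The proof is a pigeonhole argument in a graph with unit costs. It needs neither a symmetrized cost sharing method nor a description of an optimal tree.

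## 1 Introduction

**The Steiner forest problem.** Let $G=(V,E)$ be an undirected graph with edge costs $c(e)\ge 0$, and let $R=\{(s_1,t_1),\dots,(s_k,t_k)\}$ be a set of terminal pairs, each of which is connected in $G$. A forest $F\subseteq E$ is *feasible* if it joins $s_i$ to $t_i$ for every $i$. We write $\mathrm{opt}_R$ for the least cost of such a forest. When all pairs have a root $r$ in common, we speak of the *Steiner tree* problem.

The primal-dual algorithms of Agrawal, Klein and Ravi [1] and of Goemans and Williamson [3] come within a factor of 2 of the undirected cut relaxation. Approximation ratios below 2 were obtained recently by Ahmadi et al. [2] and by Gupta and Traub [4]. A preprint of Lu and An [10] bounds the integrality gap of a bidirected relaxation away from 2.

**Cost sharing mechanisms.** Regard each terminal pair as a player. For every $Q\subseteq R$, a *cost sharing method* $\xi$ builds a forest of cost $c(Q)$ that is feasible for $Q$ and charges $\xi_Q(j)\ge0$ to each $j\in Q$. It is *$\alpha$-budget balanced* if, for all $Q$,
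$$c(Q)/\alpha\;\le\;\sum_{j\in Q}\xi_Q(j)\;\le\;\mathrm{opt}_Q .$$
The upper bound is called *competitiveness*. The method is *cross-monotonic* if $\xi_{Q'}(j)\le\xi_Q(j)$ whenever $j\in Q\subseteq Q'$. Such methods yield group-strategyproof mechanisms [11].

Cross-monotonic methods with $\alpha=2$ are due to Jain and Vazirani [6] for Steiner trees and to Könemann, Leonardi and Schäfer [7] for Steiner forests. The latter method, KLS, also charges for cuts that separate no pair, so the undirected cut relaxation does not explain why it is competitive. Könemann, Leonardi, Schäfer and van Zwam [8, 9] supplied an explanation in the form of the lifted-cut program (LC-D). It was studied further by Rajaram [12] and compared with other formulations by Schmidt, Zey and Margot [13].

**Our contribution:** We give simpler proofs of both theorems of [8]. The main one concerns the undirected cut dual (D) and the lifted-cut dual (LC-D), which are defined in Sections 2 and 3.

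**Theorem 1** ([8]). *For every feasible Steiner forest instance with non-negative costs:*

*(a) $\mathrm{opt}_{LC\text{-}D}\le c(F)$ for every feasible forest $F$;*

*(b) the dual solution of KLS satisfies all constraints of (LC-D);*

*(c) $\mathrm{opt}_D\le \mathrm{opt}_{LC\text{-}D}$.*

*Moreover, the inequality in (c) is strict for some instances.*

The heart of the theorem is (a). In [8] it is proved by constructing a half-integral solution of the primal program, one tree at a time. Its feasibility is checked in four cases, according to whether a cut is a Steiner cut and whether the terminal responsible for it belongs to the highest ranked pair of its tree. The two cases with a lower ranked terminal are the delicate ones. There one has to locate the cut relative to the highest pair, and then find either two crossings on the path of that pair or one crossing off it.

We keep the same weights, but classify cuts by their number of crossings. A cut with two or more crossings needs no argument, whoever is responsible for it. For the remaining cuts, the pairs they separate can be read off directly. The two delicate cases never arise.

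Parts (b) and (c) both follow from one shortest-path inequality. Part (b) is left to the reader in [8], and we prove it. For (c), the use of complementary cuts comes from [8]; a single average replaces the rebalancing procedure and the proof by contradiction given there. The example for strictness is also theirs, and (b) spares us from checking its constraints.

The second theorem shows that the factor 2 in [6, 7] is best possible.

**Theorem 2** ([8]). *For every $\varepsilon>0$ there is an instance of the Steiner tree game on which no cross-monotonic cost sharing method is $(2-\varepsilon)$-budget balanced.*

We use the graph of [8], which is modelled on the facility location instance of Immorlica, Mahdian and Mirrokni [5], but give every edge cost 1. The plan of merging many cheap coalitions into one expensive coalition is due to [5], where it is carried out probabilistically. The proof in [8] rests on two lemmas: one symmetrizes $\xi$ over a group of permutations, and the other determines an optimal tree. We replace the first by the pigeonhole principle and the second by a count of vertices. The price is a larger instance, with $O(\varepsilon^{-4})$ players instead of $O(\varepsilon^{-3})$.

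These comparisons refer to the proofs in [8]. We have not made a line-by-line comparison with the accounts in [9, 12]. The proofs below rely on no result from the literature.

**Organization of the paper:** Section 2 fixes notation and describes KLS. Section 3 defines the lifted-cut relaxation and proves Theorem 1. Section 4 proves Theorem 2.

## 2 Cuts and cost shares for Steiner forests

We treat the $2k$ terminals as distinct objects, even when several lie on one vertex. We write $w\in R$ if $w$ is a terminal, and $\bar w$ for its mate. The *death time* $d(w)=d(\bar w)$ is half the cost of a shortest $w,\bar w$-path in $G$.

**The undirected cut relaxation.** A *cut* is a set $S\subseteq V$ that contains a terminal; $S=V$ is allowed. Let $\mathcal U$ be the family of all cuts. An edge *crosses* $S$ if exactly one of its ends is in $S$, and $\delta(S)$ is the set of these edges. Similarly, $S$ *separates* a pair if it contains exactly one of its terminals. Cuts that separate some pair are *Steiner cuts* and form the family $\mathcal S$. The others are *non-Steiner cuts*.

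For a family $\mathcal A$ of cuts, put $y(\mathcal A):=\sum_{S\in\mathcal A}y_S$. A *packing* is a non-negative vector $(y_S)_{S\in\mathcal U}$ with
$$\sum_{S\in\mathcal U:\;e\in\delta(S)}y_S\le c(e)\qquad\forall e\in E. \tag{1}$$
The dual of the undirected cut relaxation is
$$\mathrm{opt}_D:=\max\{\,y(\mathcal U): y\text{ is a packing and }y_S=0\text{ for all }S\notin\mathcal S\,\}. \tag{D}$$

A shortest $w,\bar w$-path crosses every cut that separates $(w,\bar w)$. Adding (1) along this path shows that every packing satisfies
$$\sum_{S\text{ separates }(w,\bar w)}y_S\;\le\;2d(w). \tag{2}$$

**The algorithm KLS.** We need only the dual solution that KLS computes. The algorithm starts at time $0$ with $y=0$. An edge is *tight* if (1) holds for it with equality, and a *moat* is a connected component of the graph formed by $V$ and the tight edges. A terminal $w$ is *alive* at time $\tau$ if $\tau\le d(w)$, and a moat is *active* if it contains a live terminal. KLS raises $y_S$ at unit rate for every active moat $S$, until no terminal is alive.

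No tight edge crosses a moat. Hence $y$ remains a packing, tight edges stay tight, and moats change only by merging.

The growth of each active moat is charged in equal parts to its live terminals, and each player pays the charges of its two terminals. The cost shares therefore add up to $y(\mathcal U)$.

## 3 The lifted-cut relaxation for Steiner forests

Rank the pairs by death time, so that later death means higher rank, and break ties in any fixed way. Terminals are made *responsible* for cuts by two rules.

- For a Steiner cut $S$, take the highest ranked pair that $S$ separates. The terminal of this pair that lies in $S$ is responsible.
- For a non-Steiner cut $S$, take the highest ranked pair that $S$ contains. Both of its terminals are responsible.

Let $\mathcal S_w$ and $\mathcal N_w$ be the families of Steiner and non-Steiner cuts for which $w$ is responsible. The lifted-cut dual of [8] allows all cuts to be raised, subject to
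$$y(\mathcal S_w)+y(\mathcal N_w)\le d(w)\qquad\forall w\in R. \tag{3}$$
That is,
$$\mathrm{opt}_{LC\text{-}D}:=\max\{\,y(\mathcal U): y\text{ is a packing that satisfies (3)}\,\}. \tag{LC-D}$$

**Lemma 1.** *If $y$ is feasible for (LC-D) and $F$ is a feasible forest, then $y(\mathcal U)\le c(F)$.*

*Proof.* Call a pair *leading* if it has the highest rank in its tree of $(V,F)$. Let $L$ be the set of terminals of leading pairs, and let $P\subseteq F$ be the union of the paths that join these pairs. The paths lie in different trees, so $\sum_{w\in L}d(w)\le c(P)$.

Add up (1) for all $e\in F$, (1) once more for all $e\in F\setminus P$, and (3) for all $w\in L$. The right-hand side is at most
$$c(F)+c(F\setminus P)+c(P)=2c(F).$$
It suffices to show that every $y_S$ occurs at least twice on the left. This is immediate if $S$ is crossed by two edges of $F$, or by an edge of $F\setminus P$. Two possibilities remain.

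If $\delta(S)\cap F=\emptyset$, then $S$ is a union of trees. So $S$ is a non-Steiner cut whose highest pair is leading, and $y_S$ occurs in (3) for both terminals of that pair.

If $\delta(S)\cap F=\{e\}$ with $e\in P$, then $S$ separates exactly the pairs whose path in $F$ uses $e$. These pairs lie in the tree of $e$ and include its leading pair. So a terminal of $L$ is responsible for $S$, and $y_S$ occurs once in (3) and once in (1). $\square$

**Lemma 2.** *The packing computed by KLS satisfies (3).*

*Proof.* Fix $w\in R$. All cuts in $\mathcal S_w\cup\mathcal N_w$ contain $w$, and only one moat contains $w$ at any time. Hence the left side of (3) grows at rate at most 1. We show that it does not grow after time $d(w)$.

By the choice of ranking, a cut in $\mathcal N_w$ contains no live terminal after that time. A cut in $\mathcal S_w$ separates $(w,\bar w)$. If $w$ and $\bar w$ share a moat at time $d(w)$, no later moat separates them. Otherwise they have been in two different active moats throughout $[0,d(w)]$. Then (2) already holds with equality, and no cut that separates them can grow further. $\square$

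Applying the two lemmas to the instance with player set $Q$ gives the following.

**Corollary 1.** *The cost shares of KLS satisfy $\sum_{j\in Q}\xi_Q(j)\le\mathrm{opt}_Q$ for all $Q\subseteq R$.*

It remains to compare the two relaxations.

**Lemma 3.** *Every instance satisfies $\mathrm{opt}_D\le\mathrm{opt}_{LC\text{-}D}$.*

*Proof.* Let $y$ be feasible for (D). Put
$$y'_S:=\tfrac12\,(y_S+y_{V\setminus S})\qquad\text{for }S\in\mathcal S,$$
and $y'_S:=0$ for all other cuts. A set and its complement are crossed by the same edges and separate the same pairs. Hence $y'$ is a packing of the same value as $y$, and complementation exchanges $\mathcal S_w$ with $\mathcal S_{\bar w}$. These two families are disjoint and their members separate $(w,\bar w)$, so (2) gives
$$y'(\mathcal S_w)+y'(\mathcal N_w)=\tfrac12\bigl(y(\mathcal S_w)+y(\mathcal S_{\bar w})\bigr)\le d(w).\qquad\square$$

**Lemma 4.** *For every even $n\ge4$ there is an instance with $\mathrm{opt}_D\le n/2<3n/4-1/2\le\mathrm{opt}_{LC\text{-}D}$.*

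*Proof.* Take a cycle of $n$ unit-cost edges and pair one vertex with each of the others. Every Steiner cut is crossed at least twice, so adding (1) over all edges gives $\mathrm{opt}_D\le n/2$.

The death times range from $1/2$ to $n/4$. Thus KLS raises all $n$ singletons until time $1/2$, and then raises $V$ until time $n/4$. The result has value $n/2+(n/4-1/2)$, and it is feasible for (LC-D) by Lemma 2. $\square$

Lemmas 1–4 together prove Theorem 1.

## 4 A pigeonhole bound for the Steiner tree game

Fix an integer $q\ge2$ and let $m:=q^3$. Take a root $r$ and disjoint classes $A_1,\dots,A_q$ of $m$ vertices each. Every vertex of a class is a player, to be connected to $r$. A *transversal* is a set $B$ consisting of one player from each class. For every transversal $B$, add a vertex $f_B$ adjacent to $r$ and to the members of $B$. All edges have cost 1.

**Theorem 2 (quantitative form).** *If a cross-monotonic cost sharing method $\xi$ is $\alpha$-budget balanced on this instance, then $\alpha\ge 2-4/(q+2)$.*

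*Proof.* The star at $f_B$ shows that $\mathrm{opt}_B\le q+1$ for every transversal $B$. By competitiveness, some player of $B$ pays at most $1+1/q$ under $\xi_B$. Delete one such player from each transversal.

There are $m^q$ transversals and only $qm^{q-1}$ possible remainders. So some remainder $K$ arises at least $m/q=q^2$ times. Let $A_i$ be the class that $K$ misses. Then there is a set $X\subseteq A_i$ of $q^2$ players with
$$\xi_{K\cup\{x\}}(x)\le1+1/q\qquad\forall x\in X.$$

Put $Q:=K\cup X$. A star with $q$ edges connects $K$ to $r$, so $\mathrm{opt}_K\le q$. Cross-monotonicity and competitiveness give
$$\sum_{j\in Q}\xi_Q(j)\;\le\;\sum_{j\in K}\xi_K(j)+\sum_{x\in X}\xi_{K\cup\{x\}}(x)\;\le\;q+q^2\Bigl(1+\frac1q\Bigr)=q^2+2q.$$

On the other hand, a tree that connects $Q$ to the root contains $r$, every $x\in X$, and a neighbor $f_B$ of every $x\in X$. These neighbors are distinct, because a transversal meets $A_i$ only once. The tree therefore has at least $2q^2+1$ vertices, and $c(Q)\ge2q^2$. Consequently
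$$\alpha\;\ge\;\frac{2q^2}{q^2+2q}\;=\;2-\frac4{q+2}.\qquad\square$$

Choosing $q\ge\max\{2,4/\varepsilon\}$ gives Theorem 2 as stated in the introduction.
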